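# One Loop Is Enough: On Compensations That Are Exact under All Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which factors allow a MAP relaxation to be compensated for completely. Fix a library of factors over finite domains, with hard constraints allowed, and form models by joining copies of them with equivalence constraints. Call a model *exact* if, for every choice of unary evidence, the best Lagrangian compensation recovers its MAP value. We prove that all models over a library are exact if and only if all of its single loops are. For finite rational libraries with bounded domains, this gives a polynomial-time test. We then classify the libraries with one type of variable whose factors are either two-state or strictly positive. The exact ones come in three kinds, which we call attractive, substitutable and directed. In the same setting, we determine when a consistently decoded fixed point of max-product belief propagation must be a MAP assignment.

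## 1 Introduction

Many approximations to the maximum a posteriori (MAP) problem begin by letting copies of a variable disagree. Choi and Darwiche [1] describe this as relaxing equivalence constraints, and they add unary factors to compensate for the loss. Max-product belief propagation and dual decomposition both arise in this way [1, 2]. The compensations of [1] are designed for a single relaxed constraint, and are then applied to many constraints at once. Sometimes they close the entire gap left by the relaxation.

We would like to know when the gap can always be closed, and whether the case of a single constraint is a reliable guide. Two classical situations are known. Supermodular factors, as in graph cuts, have a tight linear programming (LP) relaxation. So do the factors of bipartite matching and valuated matroid intersection [5]. The characterization of tight LP relaxations by Kolmogorov, Thapper and Živný [4] explains the first situation. It cannot explain the second, because it lets every variable be reused without limit. Making the equivalence constraints explicit lets us treat both together.

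More specifically, we show that if any model over a library has a gap under some unary evidence, then so does a single loop over that library. Next, we consider libraries with one type of variable and with two-state or strictly positive factors. Their exact cases are two families that extend the classical ones, and a third family in which influence travels in one direction. Finally, we revisit the optimality certificate stated for belief propagation in [1, Theorem 2]. It fails in general, and we identify the libraries in this class for which it holds.

The Appendix contains all proofs.

## 2 MAP Assignments and Libraries

We work with log factors. A *factor* $f$ takes values in $\mathbb R\cup\{-\infty\}$ and is not identically $-\infty$. Its arguments are called *ports*. Each port has a *type*, which fixes a finite set of states, and a *polarity*, either input or output. Two ports *fit* if they have the same type and opposite polarities, like a variable and its clone.

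A *library* $\Gamma$ is any set of factors. A *model* over $\Gamma$ consists of finitely many copies of its factors, together with equivalence constraints $p\equiv q$ between ports that fit. Each port lies in at most one constraint, and is *free* if it lies in none. *Evidence* is a real function $u_p$ on the states of each port $p$. An assignment $x$ to all ports has value

$$\mathsf{val}(x)=\sum_f f(x_f)+\sum_p u_p(x_p).$$

It is *valid* if it satisfies all constraints, and $\mathsf{map}^\star$ is the largest value of a valid assignment.

Every factor graph can be written this way, since a variable shared by several factors can be represented by an equality factor [6]. Polarities can be made irrelevant by including every polarization of each factor. However, a library need not contain equality factors or all polarizations.

## 3 Relaxation

Relax all $k$ constraints of a model. A *compensation* adds a real function $\theta_p$ at each formerly constrained port. We write $\mathsf{c\text{-}map}^\star$ for the maximum of $\mathsf{val}(x)+\sum_p\theta_p(x_p)$ over all assignments, and $\mathsf{c\text{-}map}(p=a)$ for the maximum subject to $x_p=a$.

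A compensation is *balanced* if $\theta_p+\theta_q=0$ for each constraint $p\equiv q$. It then leaves the values of valid assignments unchanged, so it gives upper bounds under every partial assignment. Let

$$\mathsf{lp}^\star=\inf_{\theta\text{ balanced}}\mathsf{c\text{-}map}^\star\ \ge\ \mathsf{map}^\star .$$

By LP duality, $\mathsf{lp}^\star$ is the largest expected value of a *pseudo-marginal*: one distribution per factor, with equal marginals on the two ports of each constraint. The infimum is attained when it is finite.

The two compensations of [1] require, for each constraint $p\equiv q$ and state $a$,

$$\text{REC-BP:}\quad \mathsf{c\text{-}map}(p=a)=\mathsf{c\text{-}map}(q=a)=\theta_p(a)+\theta_q(a)+\tfrac{k}{1+k}\mathsf{c\text{-}map}^\star, \tag{1}$$

$$\text{REC-I:}\quad \mathsf{c\text{-}map}(p=a)=\mathsf{c\text{-}map}(q=a)=(1+k)[\theta_p(a)+\theta_q(a)]. \tag{2}$$

REC-I yields the upper bound $\frac1{1+k}\mathsf{c\text{-}map}^\star$, which never improves on the best balanced compensation.

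**Proposition 1** *Every REC-I compensation satisfies $\mathsf{lp}^\star\le\frac1{1+k}\mathsf{c\text{-}map}^\star$.*

We call a model *exact* if $\mathsf{lp}^\star=\mathsf{map}^\star$ for all evidence. A library is *exact* if all of its models are. Keeping some constraints can only tighten the bound, so every structured relaxation of an exact model can also be compensated for completely.

## 4 Compensation

### 4.1 Intuitions: What Can Go Wrong in a Loop

A *cell* of a factor $f$ is the set of maximizers of $f+\sum_p u_p$ for some evidence. A *move* is an ordered pair $(x,y)$ of distinct tuples such that $\{x,y\}$ is a cell. If $x_p\ne y_p$, the move *changes* port $p$ *along* the pair $\{x_p,y_p\}$.

A *step* $(f,p,q)$ is a factor of the library with two distinct ports. A *walk* is a nonempty sequence of steps $(f_l,p_l,q_l)$, $l=1,\dots,n$, in which $q_l$ fits $p_{l+1}$. It defines a *chain*, with a fresh factor for each step and the constraints $q_l\equiv p_{l+1}$. The walk is *closed* if $q_n$ also fits $p_1$. Adding that constraint gives a *loop*. Since chains are exact [3], a loop has the same bound $\mathsf{lp}^\star$ whether we relax one constraint or all of them.

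Choose a cell for each step of a walk. This defines a *relation* $R$ on states: $(a,a')\in R$ if some valid assignment of the chain lies in all the cells and has $a$ at $p_1$ and $a'$ at $q_n$.

A *rotation* is a closed walk with cells, together with a nonempty set $A$ of states, such that $R\cap(A\times A)$ is a permutation of $A$ without fixed points. The relaxed loop can then mix assignments whose two ends agree on average, although they never agree individually.

The simplest rotation swaps two states. For $a\ne b$ and $a'\ne b'$, a step $(f,p,q)$ *carries* $(a,b)$ to $(a',b')$ if some move $(x,y)$ of $f$ has $(x_p,y_p)=(a,b)$ and $(x_q,y_q)=(a',b')$. A walk carries pairs by composing its steps. A *twist* is a closed walk that carries some $(a,b)$ to $(b,a)$. Taking its moves as cells shows that a twist is a rotation.

### 4.2 From One Loop to All Models

Our main result is that rotations are the only obstruction.

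**Theorem 1** *For any library $\Gamma$, the following are equivalent:*

1. *every model over $\Gamma$ is exact;*
2. *every loop over $\Gamma$ is exact;*
3. *$\Gamma$ has no rotation.*

The theorem allows any number of types, any finite domains, any arities, and hard constraints. The loop that it produces need not be a cycle of the original inexact model, as it may use several copies of the same factor.

### 4.3 Three Kinds of Exact Libraries

Call a library *regular* if it has a single type, and either this type has two states or all factors are finite-valued. The latter means that the original potentials are strictly positive.

A library is *two-way* if some move changes two inputs and some move changes two outputs. Otherwise it is *one-way*. A *coupling* is a move together with two ports that it changes. In a one-way library, we count only the couplings between an input and an output.

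A pair of states is *live* if some coupling changes one of its two ports along that pair at an input, and some coupling does so at an output. A coupling is live if both of its pairs are. Given a total order on the states, a coupling is *positive* if its two ports change in the same direction, and *negative* otherwise.

**Theorem 2** *A regular library is exact if and only if it has no twist. This holds if and only if, for some total order on the states, the library is one of the following:*

- ***attractive:*** *it is two-way, and all live couplings are positive;*
- ***substitutable:*** *it is two-way, and live couplings are positive between opposite polarities and negative between equal polarities;*
- ***directed:*** *it is one-way, and all live couplings are positive.*

When all pairs are live, as in any two-way library with two states, the first two conditions can be written as inequalities. For tuples $x,y$ and a set $S$ of ports, let $x^S,y^S$ result from swapping their states on $S$.

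**Proposition 2** *Let $\Gamma$ be regular and two-way, with all pairs live, and fix a total order. Then $\Gamma$ is attractive iff every factor is supermodular. It is substitutable iff, after reversing the order at the inputs, every factor satisfies*

$$f(x)+f(y)\le\max_S\,[f(x^S)+f(y^S)] \tag{3}$$

*whenever $x_p<y_p$, where $S$ ranges over $\{p\}$ and the sets $\{p,q\}$ with $x_q>y_q$.*

With two states, (3) is M$^\natural$-concavity, also known as the gross substitutes condition [5]. With more states it differs from M$^\natural$-concavity on the integer lattice, since it exchanges whole states and is preserved by arbitrary unary terms.

We say that a regular library *branches* if it is two-way and some move changes three ports along live pairs.

**Theorem 3** *Let $\Gamma$ be a finite library of rational, finite-valued factors with a single type. If $\Gamma$ branches and is not exact, then computing $\mathsf{map}^\star$ for models over $\Gamma$ with rational evidence is NP-hard.*

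### 4.4 The Certificate of Belief Propagation

Theorem 2 of [1] states that a valid optimal assignment of a REC-BP or REC-I compensation is a MAP assignment. For REC-BP this needs a restriction, in keeping with the fact that max-product fixed points are in general only locally optimal [7].

For an explicit example, take two equality factors on three two-state ports each, and join them by three constraints. Give the first factor value $1$ at $111$, and give the other three allowed tuples value $0$. Set $\theta(0)=0$ everywhere, with $\theta(1)=-\frac23$ on the first factor and $\theta(1)=-\frac13$ on the second. Equation (1) holds, and the all-zero assignment is valid and uniquely optimal for the compensation. The MAP assignment is all ones.

Say that a library *certifies* if the statement does hold for REC-BP, for all of its fully relaxed models and all evidence.

**Theorem 4** *A regular library certifies if and only if it does not branch.*

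Substitutable and directed libraries are thus both exact and certifying. Moreover, every finite library of rational, finite-valued factors with a single type is exact, certifies, or has an NP-hard MAP problem.

## 5 An Algorithm to Test a Library

There are infinitely many loops, but they induce only finitely many relations. Let the *kind* of a port be its type and polarity.

**Algorithm 1** Find-Rotation

**input:** a finite library of rational tables (entries $-\infty$ allowed), with at most $d$ states per type

1. For each factor and each nonempty set of at most $d$ tuples, find the smallest cell containing the set, if there is one.
2. For each such cell and each two distinct ports $p,q$, record the kind of $p$, the kind of $q$, and the projection of the cell onto $(p,q)$.
3. Close the records under composition of relations across kinds that fit.
4. Report "not exact" if some record has fitting ends and restricts to a fixed-point-free permutation on a nonempty set of states. Otherwise report "exact".

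**Theorem 5** *Algorithm 1 is correct, and runs in polynomial time for each fixed $d$.*

The test also gives a sufficient condition for one particular model. Assign a separate type to each constraint and each free port. If the resulting library passes, the model is exact.

## 6 Examples

**Matchings.** Take at-most-one factors on two-state ports, each with all inputs or all outputs. This library is substitutable, and its models are bipartite matching problems. Adding a factor that equates two inputs creates a twist, as the odd cycles of general matching require. The enlarged library still certifies.

**More than two states.** On the states $\{0,\frac12,1\}$, take the factors $-(t+n)^2$, where $t$ is the state of one port and $n$ counts the other ports in state $1$. Let each have all inputs or all outputs. Add the factor $g(a,b)=ab$ on one input and one output, which makes every pair live.

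Restrict each port to two states, and write $t=t_0+\delta z$ with $z\in\{0,1\}$. Up to unary terms, the first factor is $-\delta(z+n)^2-(1-\delta)n^2$. This is laminar concave, hence M$^\natural$-concave [5]. Thus (3) holds, and the library is exact.

**A directed library.** With two states, inputs $x_1,x_2$ and outputs $y_1,y_2$, let

$$f=x_1\max(y_1,y_2)-(1-x_2)\,y_1y_2 .$$

Let $\phi_n$ be the best total output evidence with $n$ ones. Since $\phi_2-\phi_1\le\phi_1-\phi_0$, maximizing over the outputs leaves

$$\phi_0+\max(0,\phi_1-\phi_0+x_1)+\max(0,\phi_2-\phi_1-1+x_2).$$

This is separable, so no move changes both inputs (Lemma 2 below). Raising an input adds $0$ or $1$ to $f$. For $x_1$ it adds $1$ whenever either output is $1$, and for $x_2$ it adds $0$ whenever either output is $0$. Hence the input–output couplings are positive.

The library remains directed if we add equality factors with one input, and *arbitrary* factors with only outputs. Its models include grids, and all of them are exact.

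**Twists do not suffice in general.** The hard factor $y=x+1 \pmod 3$, with input $x$ and output $y$, has a rotation but no twist. This is the relation of [4, Example 5].

**Evidence is needed.** Let the Klein four-group act on three pairs of states, with each nonidentity element fixing one pair and swapping within the other two. Take the hard factors $y=g(x)$ and all equality factors. With zero evidence, every loop has $\mathsf{lp}^\star=\mathsf{map}^\star=0$. Yet $x=g(x)=h(x)$ is infeasible for distinct nonidentity $g,h$, while its LP is feasible. Group actions are used similarly in [18].

## 7 Discussion

The closest earlier result is that of Kolmogorov, Thapper and Živný [4], who characterize LP tightness by symmetric fractional polymorphisms. In our terms, they assume all equality factors but do not assume arbitrary evidence, so neither result contains the other. For two-state pairwise models, the role of frustrated cycles is well known [17]. Theorem 1 shows that loops remain the only obstruction for higher-order factors, larger domains and restricted reuse of variables.

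Restricted reuse has been studied for Boolean satisfiability by Feder [11] and by Feder and Ford [12], where delta-matroids mark the failure to simulate fan-out. Our notion of branching is a valued counterpart of that idea. The exactness of two-state substitutable libraries follows from valuated matroid intersection [5]. In economics, it is the existence of competitive equilibria in trading networks, where substitutability is known to be a maximal sufficient condition [13]. Unimodularity of edge directions characterizes equilibrium existence for entire demand types on a fixed set of goods [14, 15]. We use the same edges, but fix the factors and vary their wiring. Park and Shin [16] use a two-coordinate exchange condition as part of a sufficient criterion for max-product to converge to the optimum. The positive direction of Theorem 4 is close in spirit.

Several proof ideas have precedents. Graphs on pairs of states are central to the classification of conservative valued constraints [8]. The passage from a tournament to a total order appears in [9, 4]. The alternative between a bijection and a full relation in our last step resembles arguments of Bulatov [10].

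Our results concern the existence of an exact compensation, which can be found by linear programming. They do not show that the iterations of [1] reach one. For libraries that are not regular, we have the criterion of Theorem 1 but no list comparable to Theorem 2.

## Appendix: Proofs

### A.1 Preliminaries

**Proof of Proposition 1.** For $e=(p\equiv q)$, put $s_e=\theta_p+\theta_q$. Subtracting $s_e/2$ from both $\theta_p$ and $\theta_q$ gives a balanced compensation. If $x$ had compensated value $c(x)$, then (2) gives $s_e(x_p),s_e(x_q)\ge c(x)/(1+k)$. Its new value is therefore at most $c(x)-kc(x)/(1+k)=c(x)/(1+k)$. ∎

Identify each tuple with its indicator vector, which has one coordinate per port and state. Let $H_f=\operatorname{conv}\{(x,t):t\le f(x)\}$. The cells of $f$ are the vertex sets of the bounded faces of $H_f$, and its moves are the bounded edges. Consequently:

- a nonempty intersection of cells is a cell;
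- a nonempty restriction of a cell to given states at given ports is a cell;
- adding evidence to $f$ does not change its family of cells;
- the *indicator* of a cell $F$, equal to $0$ on $F$ and $-\infty$ elsewhere, has as its moves the moves of $f$ inside $F$.

**Lemma 1** *Let $f(x),f(y)$ be finite, and let $x,y$ differ on the set of ports $\Delta$. There are weights $w_S\ge0$ for $S\subseteq\Delta$, positive only when $(x,x^S)$ is a move, such that*

$$\sum_{S\ni p}w_S=1\quad(p\in\Delta),\qquad f(x)-f(y)\ge\sum_S w_S\,[f(x)-f(x^S)].$$

*Proof.* The cone of $H_f$ at the vertex $(x,f(x))$ is generated by the moves from $x$ and the downward ray. Write $(y-x,f(y)-f(x))$ as a nonnegative combination of them. A coordinate that is zero in $x$ cannot decrease along a move, so moves of positive weight use only the states $x_p,y_p$. The remaining coordinates give the claims. ∎

Given a walk and evidence on its chain, the *transfer matrix* $T(a,a')$ is the best value of a valid assignment with $a$ at the first port and $a'$ at the last.

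**Lemma 2** *A walk carries $(a,b)$ to $(a',b')$ iff, for some evidence,*

$$T(a,a')+T(b,b')>T(a,b')+T(b,a'). \tag{4}$$

*Proof.* If the walk carries the pair, choose evidence whose cells are the moves used. Exactly two valid assignments maximize every factor. Their ends are $(a,a')$ and $(b,b')$, which gives (4).

Conversely, assume (4), first for a single step $(f,p,q)$. Evidence at $p,q$ does not affect (4), so arrange that $T(a,a')=T(b,b')=0$. Adding a suitable $t$ to $u_p(a)$ and $-t$ to $u_q(a')$ makes both cross entries negative. Penalize all other states of $p,q$. The resulting cell has tuples with ends $(a,a')$, tuples with ends $(b,b')$, and no others. The edge graph of its hull is connected, so a move joins the two groups.

Split a longer walk into two parts, with matrices $T_1,T_2$. Let $c,d$ be the junction states of assignments attaining $T(a,a')$ and $T(b,b')$. Then $T_1$ satisfies (4) for $(a,b),(c,d)$, and $T_2$ satisfies it for $(c,d),(a',b')$. Otherwise, using the cross entries in the offending part would contradict (4) for $T$. Induction finishes the proof. ∎

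Applied to indicators of cells, Lemma 2 gives the following rule.

$(\ast)$ *If the relation of a walk contains $(a,a')$ and $(b,b')$ but not $(b,a')$, then the walk carries $(a,b)$ to $(a',b')$.*

### A.2 Proof of Theorem 1

Clearly 1 implies 2. To see that 2 implies 3, take a rotation, restrict its two end ports to $A$, and choose evidence that exposes the resulting cells. Average one chain assignment for each pair of the permutation. This is a pseudo-marginal of the loop that attains the maximum of every factor. No valid assignment of the loop does so, and thus $\mathsf{lp}^\star>\mathsf{map}^\star$.

For the remaining implication, let $\mathcal M$ be an inexact model with as few constraints as possible. It has at least one constraint $i\equiv j$, and removing it leaves an exact model $\mathcal M'$. We construct a rotation in three steps.

**Step 1: $\mathcal M'$ implements a cyclic shift.** Write $z=(z_p)$ for the port marginals of a pseudo-marginal. As a function of the evidence, $\mathsf{lp}^\star$ is convex and piecewise linear, and its subdifferential is the set of optimal $z$. The gap of $\mathcal M$ persists under small changes of evidence. We can therefore choose evidence $u$ with a gap and with a unique optimal $z^\star$.

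Dualize the constraint $i\equiv j$ with an optimal multiplier, and add the multiplier to $u$. Let $Z$ be the set of optimal marginals of $\mathcal M'$ under this evidence. Then

$$Z\cap\{z_i=z_j\}=\{z^\star\}.$$

Since $\mathcal M'$ is exact, its functions $\mathsf{lp}^\star$ and $\mathsf{map}^\star$ have the same subdifferentials. Hence $Z$ is the convex hull of the MAP assignments of $\mathcal M'$. None of these has $x_i=x_j$, for it would close the gap of $\mathcal M$. By perturbing the evidence of $\mathcal M'$, replace $Z$ with the face that contains $z^\star$ in its relative interior.

Draw an arc from state $x_i$ to state $x_j$ for each vertex $x$ of $Z$. A convex combination representing $z^\star$ is a nonzero circulation, so there is a simple directed cycle, of length $m\ge2$. Name its states $\mathbb Z_m$, and let $x^s$ be a vertex of $Z$ with $x^s_i=s$ and $x^s_j=s+1$. The average of the $x^s$ has $z_i=z_j$, so it equals $z^\star$. As $z^\star$ is relatively interior, every point of $Z$ has $z_i,z_j$ supported on $\mathbb Z_m$.

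The map $z\mapsto z_i-z_j$ is injective on $Z$, since otherwise we could move $z^\star$ within $Z\cap\{z_i=z_j\}$. Thus $\dim Z\le m-1$. The map $z\mapsto z_i$ sends $Z$ onto a simplex of dimension $m-1$, so it is injective too. It follows that $Z$ is the hull of the $x^s$, and

$$z_j(t+1)=z_i(t)\qquad\text{for all }z\in Z,\ t\in\mathbb Z_m. \tag{5}$$

Take an optimal balanced compensation of $\mathcal M'$, and let $F_f$ be the cell maximizing the compensated factor $f$. Each $x^s$ lies in these cells. Every pseudo-marginal of $\mathcal M'$ supported on them is optimal, and so satisfies (5).

**Step 2: each pair is shifted by a walk.** Fix $s\ne t$. We show that some walk along the constraints of $\mathcal M'$, from $i$ to $j$, carries $(s,t)$ to $(s+1,t+1)$.

Put $x=x^s$ and $y=x^t$, and let $\Delta$ be the set of ports where they differ. Apply Lemma 1 to the indicator of each $F_f$. This gives weights $w_S$, where each $S$ lies within one factor. For $p\in\Delta$, consider the equations

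$$\alpha(p)=\sum_{S\ni p}w_S\prod_{q\in S\setminus\{p\}}\beta(q),\qquad 
\beta(p)=\begin{cases}0&p=j,\\ 1&p\text{ is another free port},\\ \alpha(p')&p\equiv p'\text{ in }\mathcal M'.\end{cases}$$

Iterate them, starting with $\beta=1$ at all ports except $j$. The values stay in $[0,1]$ and do not increase, so they converge to a solution.

If $\alpha(p)<1$ at some iteration, then some $S\ni p$ of positive weight contains a port $q\ne p$ with $\beta(q)<1$. The corresponding move carries $(x_p,y_p)$ to $(x_q,y_q)$. Either $q=j$, or the partner of $q$ had $\alpha<1$ at the preceding iteration. By induction, $\alpha(i)<1$ yields the required walk.

Suppose instead that $\alpha(i)=1$ in the limit. Put $w'_S=w_S\prod_{q\in S}\beta(q)$. Then

$$\sum_{S\ni p}w'_S=\alpha(p)\beta(p).$$

This quantity is the same at the two ports of each constraint. It is $1$ at $i$ and $0$ at $j$. For small $\varepsilon>0$, give mass $\varepsilon w'_S$ to $x_f^S$, and the remaining mass of each factor to $x_f$. This is a pseudo-marginal supported on the cells, with $z_i(t)=\varepsilon$ and $z_j(t+1)=0$. That contradicts (5).

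Equip the walks just found with the cells $F_f$. The relation of each walk contains $(r,r+1)$ for every $r$, as witnessed by $x^r$.

**Step 3: these walks yield a rotation.** Let $\ell$ be a prime divisor of $m$. Concatenate $m/\ell$ walks at a time, and keep only the multiples of $m/\ell$ as end states. The conclusions of Step 2 then hold with $\ell$ in place of $m$. So we may assume that $m$ is prime. Put $A=\mathbb Z_m$.

For ordered pairs of distinct elements of $A$, write $\pi\leadsto\pi'$ if some walk from $i$ to $j$ carries $\pi$ to $\pi'$. This relation is transitive, since $j$ fits $i$. It is preserved by reversing both pairs. By Step 2, every pair leads to each of its translates, including itself.

Let $W$ be the walk for $(0,1)$, with relation $R$, and put

$$N(s)=\{r\in A:(r,s+1)\in R\},\qquad N(P)=\bigcup_{s\in P}N(s).$$

We have $s\in N(s)$. If $N(s)=\{s\}$ for all $s$, then $W$ is a rotation. Assume otherwise. We shall find a twist. By $(\ast)$ and translation,

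$$r\in N(s),\quad r'\in N(s')\setminus N(s)\quad\Longrightarrow\quad(r,r')\leadsto(s,s'). \tag{6}$$

Call $P\subseteq A$ a *probe* if it splits into nonempty parts $P_0,P_1$ such that all pairs in $P_0\times P_1$ lead to one common pair. The two parts can be interchanged. Two-element sets are probes, and so are translates of probes.

*If $N$ is not constant on a probe $P$, then $N(P)$ is a probe.* Suppose first that one part, say $P_0$, has $N(P_0)\ne N(P)$, and put $Q=P_0$. If neither part does, choose $s\in P$ with $N(s)\ne N(P)$, say $s\in P_0$, and put $Q=\{s\}$. In both cases $N(P)\setminus N(Q)$ is nonempty and contained in $N(P_1)$. By (6), every pair in $N(Q)\times(N(P)\setminus N(Q))$ leads to a pair in $P_0\times P_1$. This proves the claim.

*The set $A$ is a probe.* Suppose that a largest probe $P$ is a proper subset. By the claim, $N$ is constant on every translate $P'$ of $P$ with $|N(P')|>|P|$.

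Choose $r\ne s$ with $r\in N(s)$. Since $m$ is prime, $P$ is not invariant under adding $r-s$, so some translate $P'$ contains $s$ but not $r$. Thus $N$ is constant on $P'$, with a value larger than $P$ in size. Let $\delta\ne0$ be a difference of two elements of $P$. The translate $P'+\delta$ meets $P'$, so $N$ is constant on it as well, with the same value. Repeating this shows that $N$ is constant on $A$, and hence equal to $A$.

Every transfer matrix of $W$ is therefore finite on $A\times A$. Since $W$ carries $(0,1)$ to $(1,2)$, Lemma 2 gives one for which $h(r)=T(r,2)-T(r,1)$ has $h(1)>h(0)$. Split $A$ into $\{h\le h(0)\}$ and $\{h>h(0)\}$. By Lemma 2, every pair from the first part to the second leads to $(1,2)$. So $A$ is a probe, contrary to the choice of $P$.

Finally, let $A$ have parts $P_0,P_1$ and common pair $(c,c+\eta)$. Steps of size $\eta$ visit all of $A$, so some $s\in P_1$ has $s+\eta\in P_0$. Then

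$$(s+\eta,s)\leadsto(c,c+\eta)\leadsto(s,s+\eta).$$

This is a twist, and hence a rotation. ∎

### A.3 Proofs of Theorem 2 and Proposition 2

Let $\Gamma$ be regular. A *node* is a polarity together with an ordered live pair. For a one-way library we use only the input polarity. Let $\bar\nu$ be the node $\nu$ with its pair reversed. Write $\nu\to\nu'$ if some walk starts at a port of the polarity of $\nu$, ends at a port opposite to the polarity of $\nu'$, and carries the first pair to the second.

**Lemma 3** *For any nodes $\nu,\nu'$, we have $\nu\to\nu'$ or $\nu\to\bar\nu'$.*

*Proof.* Liveness gives a step that starts with $\nu$ and a step that ends with $\nu'$. If they cannot be concatenated, the library is two-way, and we insert a coupling between two ports of the required equal polarity. It remains to show that if $W$ carries $(a,b)$ to some pair, and $W'$ carries some pair to $(a',b')$, then $WW'$ carries $(a,b)$ to $(a',b')$ or $(b',a')$.

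With two states this is immediate. With finite values, Lemma 2 gives nonconstant functions $h(c)=T(b,c)-T(a,c)$ and $h'(c)=T'(c,b')-T'(c,a')$. Some two states are distinguished by both. Indeed, take two states distinguished by $h$. If $h'$ agrees on them, take a third where $h'$ differs; then $h$ distinguishes it from one of the first two. Applying Lemma 2 on each side of this pair proves the claim. ∎

**Proof of Theorem 2.** We first show that a rotation gives a twist. With two states, this follows from $(\ast)$. With finite values, name one cycle of the permutation $\mathbb Z_m$. By $(\ast)$, the walk carries every $(s,t)$ to $(s+1,t+1)$. Choose $T$ such that $h(r)=T(r,2)-T(r,1)$ has $h(1)>h(0)$. Then $h(r+1)<h(r)$ for some $r$, so the walk carries $(r+1,r)$ to $(1,2)$. Repeating the walk shifts this to $(r,r+1)$, which gives a twist. By Theorem 1, exactness is equivalent to the absence of twists.

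*Sufficiency.* A closed walk has equally many input–input and output–output steps. In a one-way library, a twist therefore has neither. In every case, all steps of a twist are live couplings, and an odd number of them are negative. Each of the three conditions makes this number even.

*Necessity.* Assume there is no twist. If no pair is live, any order works. Otherwise fix an input node $\nu_0$, and call $\nu$ *ascending* if $\nu_0\to\nu$. By Lemma 3, at least one of $\nu,\bar\nu$ is ascending. One of them leads to $\bar\nu_0$, so they cannot both be. Thus $\nu_0$ is ascending, and $\to$ preserves both ascending and non-ascending nodes.

The pairs of the ascending input nodes form an acyclic digraph on the states. With two states this is clear. With finite values, take such a pair $(a,b)$ and a walk carrying it to the pair $(c,d)$ of $\nu_0$. Lemma 2 gives $h(r)=T(r,d)-T(r,c)$ with $h(a)<h(b)$. If $h$ decreased along an ascending input pair, the walk would carry its reverse to $\nu_0$, which is impossible. So $(a,b)$ lies on no directed cycle.

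Extend this digraph to a total order. Every live input–output coupling is then positive, which settles the one-way case.

In the two-way case, let $\pi,\pi'$ be increasing live pairs. We have $(\text{input},\pi)\to(\text{input},\pi')$. Reading the walk backwards gives $(\text{output},\pi')\to(\text{output},\pi)$. Hence the ascending output nodes are either all the increasing pairs or all the decreasing pairs. A live coupling of equal polarities leads from an input node to an output node, or conversely. Such couplings are therefore all positive in the first case, and all negative in the second. ∎

**Proof of Proposition 2.** If $f$ is supermodular, its cells are lattices, so the two tuples of a move are comparable. If $f$ satisfies (3), apply it to a move. The exchanged tuples lie in the same two-element cell, so the move changes one port, or two ports in opposite directions. These are the required conditions on couplings.

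For the converses, take $x,y$ of finite value, and restrict $f$ to the Boolean cube of tuples between them. The moves of the restriction are moves of $f$.

In the attractive case, choose a cell whose hull contains the center of the cube. At a tuple of this cell with the most ones, all edges point downwards. That tuple thus dominates the center, and is $x\vee y$. Likewise $x\wedge y$ is in the cell. The evidence cancels, leaving $f(x\vee y)+f(x\wedge y)\ge f(x)+f(y)$.

In the substitutable case, every edge of every cell is parallel to some $e_p$ or $e_p-e_q$. A set of 0/1 vectors with such edges is M$^\natural$-convex [19, §17]. A function on a cube is M$^\natural$-concave if the maximizers of each of its linear perturbations form an M$^\natural$-convex set [5, Theorem 6.30]. The exchange axiom of M$^\natural$-concavity for $x,y$ is (3). ∎

### A.4 Proof of Theorem 3

Let the move $(x,y)$ of $f$ change ports $p_1,p_2,p_3$ along live pairs. Choose rational evidence that makes $f$ zero at $x,y$ and at most $-\eta<0$ elsewhere.

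There is a twist, so Lemma 3 gives $\nu\to\nu'$ for all nodes. For each $r,r'\in\{1,2,3\}$, take a walk of at least two steps whose ends fit $p_r$ and $p_{r'}$, and which carries $(x_{p_r},y_{p_r})$ to $(y_{p_{r'}},x_{p_{r'}})$.

The difference between the two sides of (4) is a continuous, piecewise linear function of the evidence, with rational coefficients. It is positive somewhere. It is zero when strong evidence fixes the state of an inner constraint. Hence, for one rational $0<\varepsilon<\eta/3$, each of the nine walks has rational evidence making the difference $2\varepsilon$. By adjusting evidence at the ends, make $T=\varepsilon$ on the two entries on the left of (4), $T=0$ on the two on the right, and $T\le0$ elsewhere.

Given a cubic graph, place a copy of $f$ at each vertex and the appropriate chain on each edge. If all vertices use $x$ or $y$, the best value is $\varepsilon$ times the size of the resulting cut. Otherwise, move all other vertices to $x$ at once and reoptimize the chains. This gains at least $\eta$ and loses at most $3\varepsilon$ per vertex moved. Thus $\mathsf{map}^\star/\varepsilon$ is the maximum cut size, which is NP-hard to compute for cubic graphs [20]. ∎

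### A.5 Proof of Theorem 4

Let $x$ be valid and optimal for a REC-BP compensation, and let $y$ be valid with finite value. Let $\delta_f(\cdot)\ge0$ be the loss of the compensated factor $f$ relative to $x_f$. For $e=(p\equiv q)$, let $\delta_e=\mathsf{c\text{-}map}^\star-\mathsf{c\text{-}map}(p=y_p)\ge0$. Equation (1) gives

$$\mathsf{val}(x)-\mathsf{val}(y)=\sum_f\delta_f(y_f)-\sum_e\delta_e. \tag{7}$$

*Suppose that $\Gamma$ does not branch.* For each constraint on which $x,y$ differ, choose shares $\rho_p,\rho_q\ge0$ with sum $1$, as follows.

- In a one-way library, give the whole share to a fixed polarity of which no move changes two ports.
- In a two-way library, split the share equally if $\{x_p,y_p\}$ is live.
- Otherwise, there is a polarity at which a move along this pair changes no other port. Give it the whole share.

Free ports get share zero. Every move $(x_f,x_f^S)$ then has $\sum_{p\in S}\rho_p\le1$. Also, $\delta_f(x_f^S)\ge\delta_{e(p)}$ for every constrained $p\in S$, where $e(p)$ is its constraint. Lemma 1, applied to the compensated factors, gives

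$$\sum_f\delta_f(y_f)\ \ge\ \sum_f\sum_S w_S\,\delta_f(x_f^S)\ \ge\ \sum_f\sum_S w_S\sum_{p\in S}\rho_p\,\delta_{e(p)}\ =\ \sum_e\delta_e .$$

By (7), $x$ is a MAP assignment.

*Suppose that $\Gamma$ branches,* through a move of $f$ at ports $p_1,p_2,p_3$. Take four copies of $f$. Assign the move to two of them, and its reverse to the other two. For each $r$, Lemma 3 gives a walk with both ends fitting $p_r$ that carries the pair at $p_r$ to itself or to its reverse. Use two copies of this walk to match the four copies of $p_r$, joining equal orientations in the first case and opposite orientations in the second.

The resulting model has two more constraints than factors. It has valid assignments $x,y$ that form a move at every factor and differ at every constrained port.

For a small $\varepsilon>0$, choose unary terms $v$ that give each factor value $0$ at $x_f$, value $-\varepsilon$ at $y_f$, and smaller values elsewhere. At every constrained port, the max-marginals of $x_p$ and $y_p$ are $0$ and $-\varepsilon$.

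If there are further states, the factors are finite-valued. Penalize these states at the constrained ports by amounts $K+O(1)$, with $K$ large. The best tuple using one penalized state uses no other. We can therefore adjust the penalties independently, so that all these max-marginals equal $-K$.

The max-marginals now agree across each constraint, and the overall maximum is $0$. Let $\theta_p$ be half the max-marginal at each constrained port, and take the evidence $u=v-\theta$. Then (1) holds, and $x$ is valid and optimal for the compensation. But (7) gives $\mathsf{val}(x)-\mathsf{val}(y)=-2\varepsilon<0$. ∎

### A.6 Proof of Theorem 5

Every record comes from a walk with cells, so a report of "not exact" exhibits a rotation. Conversely, take a rotation and one witnessing assignment for each of the at most $d$ pairs of its permutation. Replace each cell by the smallest cell containing its witnesses. This does not change $R\cap(A\times A)$, so the algorithm finds the resulting record. Correctness follows from Theorem 1.

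For fixed $d$, there are polynomially many sets of tuples. A linear program decides whether some evidence makes a given set optimal. Another decides whether this can be done while a given further tuple is strictly suboptimal. These programs determine the smallest cell. Finally, there are at most $2^{d^2}$ records for each pair of kinds, so the closure takes polynomial time. ∎
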